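\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\parab}[1]{\medskip\noindent\textbf{#1}}
\let\hat\widehat
\let\tilde\widetilde

\title{Temporal Network Sampling with Heterogeneous Link Decay:\\ A Square-Root Law for Per-Node Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strength of a link in a temporal network is often modeled as an exponentially decayed count of its interactions. Ahmed, Duffield and Rossi gave unbiased single-pass estimators for this model and noted that the decay parameter can be tuned per node or per link. We determine what this flexibility costs when accuracy is measured relative to the strength of each node. Consider $n$ nodes, one interaction per step for a known number $T$ of steps, and mean lifetimes in $[\delta,R\delta]$, where $R>1$ is fixed and $1\le\delta=o(T/\ln T)$. With a common lifetime, $nk$ sampled links give every node the variance guarantee of a weighted sample of size $k$. With node-level or link-level lifetimes, the optimal expected number of sampled links on a worst-case stream is
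\[
(1+o(1))\,nk\sqrt{\frac{T\ln\rho}{2\pi\rho\,\delta}},\qquad \rho=\min\{R,\ee\},
\]
whenever this is $o(\min\{n^2,T\})$. The lower bound allows unlimited side memory. The upper bound is attained by a single-pass sampler that also gives unbiased temporally weighted motif counts, and whose side memory is of lower order when $k=\omega(\log^2T)$. The square root also binds algorithms that do not sample. With link-level lifetimes and $\epsilon\le1/40$, maintaining a $(1\pm\epsilon)$ spectral approximation of the Laplacian takes $\min\{n\epsilon^{-2}\sqrt{T/\delta},n^2,T\}$ bits, up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

A temporal network records who interacts with whom, and when. Recent interactions usually say more about a relationship than old ones, so link strength is often taken to be a count in which each interaction fades exponentially~\cite{adr,tie}. When the stream is too large to store, these strengths must be estimated from a sample that is maintained in one pass.

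Ahmed, Duffield and Rossi~\cite{adr} developed such a sampler, Online-TNS. It keeps a fixed-size reservoir of links and returns unbiased estimates of decayed link strengths and temporally weighted motif counts. In their Section~2.2 they observe that the model and its estimator allow the decay parameter to be set for the whole network, for each node, or for each link. This is attractive, since different relationships fade at different speeds.

Unbiasedness does carry over, but the sample size needed for a given accuracy does not. Under a common lifetime, all strengths shrink by the same factor, so a link that is negligible now stays negligible until it interacts again. Under different lifetimes, a weak and slowly fading link can become the dominant link of its node without any new interaction. A sampler cannot recover such a link after discarding it. The reservoir must therefore serve all future times at once.

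Two simple remedies are to keep one sample for each distinct lifetime, or one for every $\delta$ steps of future time, where $\delta$ is the shortest lifetime. The first may keep every link. The second costs a factor of order $T/\delta$ on a stream of length $T$. In this paper we show that the right factor is of order $\sqrt{T/\delta}$, and we find its leading constant.

\smallskip\noindent\textbf{Summary of Contributions}: For lifetimes in $[\delta,R\delta]$, with $R>1$ fixed and $1\le\delta=o(T/\ln T)$, we prove the following worst-case results.
\begin{itemize}
\item Unbiased samplers with per-node accuracy need a larger reservoir by the factor $(1-o(1))\sqrt{T\ln\rho/(2\pi\rho\delta)}$, where $\rho=\min\{R,\ee\}$, provided the resulting size is $o(\min\{n^2,T\})$. This applies to Online-TNS with any choice of sampling weights (Theorem~\ref{thm:size}).
\item A single-pass sampler that knows $T$ attains this factor in expected size. Its link estimates are independent, so its motif estimates are unbiased (Theorems~\ref{thm:unb} and~\ref{thm:size}).
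\item Arbitrary single-pass algorithms obey square-root lower bounds, up to trivial caps, for link strengths, node strengths, random-walk steps and weighted triangle counts (Theorem~\ref{thm:bits}).
\item For spectral approximation under link-level decay, with $\epsilon\le1/40$, we determine the memory up to polylogarithmic factors (Theorem~\ref{thm:spec}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Notation.}
\small
\begin{tabular}{rl}
\toprule
$n$, $T$ & Number of nodes, number of time steps\\
$\delta_e$, $\gamma_e$ & Mean lifetime $\delta_e\in[\delta,R\delta]$ and decay rate $\gamma_e=1/\delta_e$ of link $e$\\
$C_{e,t}$, $D_{v,t}$ & Strength of link $e$ and of node $v$ at time $t$\\
$D_{e,t}$ & Strength of the weaker endpoint of $e$\\
$\hat K_t$, $\hat C_{e,t}$ & Reservoir and estimate after step $t$\\
$k$ & Accuracy parameter\\
$\rho$, $\lambda$, $H$ & $\rho=\min\{R,\ee\}$, \ $\lambda=\ln\rho$, \ $H=T\lambda/(\rho\delta)$\\
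\bottomrule
\end{tabular}
\end{table}

\section{Sampling Framework}

\subsection{Notation \& Problem Definition}

\parab{Interactions and Strengths.} A link is an unordered pair of distinct nodes. At each step $\tau=1,\dots,T$, one link $e_\tau$ interacts. The strengths of links and nodes are
\[
C_{e,t}=\sum_{\tau\le t:\ e_\tau=e}\ee^{-(t-\tau)/\delta_e},\qquad
D_{v,t}=\sum_{e\ni v}C_{e,t},
\]
and we write $D_{e,t}=\min_{v\in e}D_{v,t}$. The temporally weighted count of a motif is the sum, over its copies, of the product of their link strengths~\cite{adr}. We do not require copies to be induced.

\parab{Samplers.} A \emph{sampler} maintains a random reservoir of links with $\hat K_0=\emptyset$ and $\hat K_t\subseteq\hat K_{t-1}\cup\{e_t\}$. It reports estimates $\hat C_{e,t}$ that vanish for $e\notin\hat K_t$. It may keep any other information, which we call side memory. Its \emph{size} is the maximum of $\E|\hat K_t|$ over streams and times. Thus Online-TNS with capacity $m$ is a sampler of size at most $m$.

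\begin{Definition}{\sc (Per-Node Accuracy)}
For $k\ge1$, a sampler is $k$-accurate if, for every stream, link $e$ and step $t\le T$,
\[
\E[\hat C_{e,t}]=C_{e,t}\qquad\text{and}\qquad\var(\hat C_{e,t})\le C_{e,t}D_{e,t}/k .
\]
\end{Definition}

This is the usual guarantee obtained when every node samples $k$ of its links in expectation, with probability proportional to strength~\cite{cohen}. With a common lifetime, size $nk$ suffices; see Section~\ref{sec:est}.

\subsection{Heterogeneous Link Decay}

Under \emph{link-level} decay, the lifetimes $\delta_e\in[\delta,R\delta]$ are arbitrary. Under \emph{node-level} decay, each node has a lifetime in $[\delta,R\delta]$, and a link takes the larger lifetime of its endpoints. This is a special case of link-level decay. Algorithms know $T$ and can look up the lifetimes and the current time at no cost.

\parab{Standing Assumptions.} Throughout, $R>1$ is fixed, $T\to\infty$, $1\le\delta=o(T/\ln T)$ and $n\ge6$. The parameters $n,k,\delta,\epsilon$ may depend on $T$. Implied constants may depend on $R$. We put
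\[
\rho=\min\{R,\ee\},\qquad\lambda=\ln\rho,\qquad H=\frac{T\lambda}{\rho\delta}=\frac T\delta\max_{1\le x\le R}\frac{\ln x}{x}.
\]

\section{Proposed Algorithm}

\parab{Setup and Key Intuition.} At step $s$, the \emph{forecast} of node $v$ is
\[
F_{v,s}(t)=\sum_{\tau\le s:\ v\in e_\tau}\ee^{-(t-\tau)/\delta_{e_\tau}},\qquad t\in[0,T].
\]
For $t\ge s$ this is the strength that $v$ will have if it stays idle, so $F_{v,s}(t)\le D_{v,t}$. Algorithm~\ref{alg} gives each link its own threshold, set by the future time at which that link matters most. As in sample-and-hold~\cite{gm,ev}, a stored link accumulates its later interactions. As in forward decay~\cite{forward}, its counter $A_e$ is expressed on the scale of time $0$.

\begin{algorithm}[h]
\caption{Sampling with Forecast Thresholds}\label{alg}
\begin{algorithmic}[1]
\State All counters $A_e$ start at $0$. The reservoir is $\{e:A_e>0\}$.
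\For{$s=1,\dots,T$}
\State Update the approximate forecasts $\tilde F_{v,s}$ of the endpoints of $e_s$ \Comment{Lemma~\ref{lem:forecast}}
\State $A_{e_s}\gets A_{e_s}+\ee^{\gamma_{e_s}s}$
\For{each $e$ with $A_e>0$}
\State $z_{e,s}\gets\frac1k\min_{v\in e}\min_{t\in\{s,\dots,T\}}\ee^{\gamma_et}\,\tilde F_{v,s}(t)$
\If{$A_e<z_{e,s}$}
\State With a fresh coin, set $A_e\gets z_{e,s}$ with probability $A_e/z_{e,s}$, and $A_e\gets0$ otherwise
\EndIf
\EndFor
\State Report $\hat C_{e,s}=\ee^{-\gamma_es}A_e$
\EndFor
\end{algorithmic}
\end{algorithm}

\parab{Side Memory.} The exact forecasts may be as large as the stream, but they can be compressed. We study memory only and do not optimize running time.

\begin{lemma}\label{lem:forecast}
A deterministic single-pass procedure storing $O(\sqrt{T/\delta}\log^2T)$ numbers per node maintains functions $\tilde F_{v,s}$ with $\ee^{-1/\log_2T}F_{v,s}\le\tilde F_{v,s}\le F_{v,s}$ on $[0,T]$.
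\end{lemma}

\section{Optimal Unbiased Estimation}\label{sec:est}

All proofs are given in Appendix~\ref{sec:proofs}.

\begin{theorem}[\textbf{Unbiased Estimation}]\label{thm:unb}
For every stream and step $t$, the estimates $\hat C_{e,t}$ of Algorithm~\ref{alg} are unbiased and mutually independent, and
\[
\var(\hat C_{e,t})\le\frac{D_{e,t}}k\min\Big\{C_{e,t},\frac{D_{e,t}}k\Big\}.
\]
Hence the algorithm is $k$-accurate, and substituting its estimates into any temporally weighted motif count gives an unbiased estimate of that count.
\end{theorem}

\parab{Sample Size.} Our main result is that no $k$-accurate sampler is asymptotically smaller.

\begin{theorem}[\textbf{Optimal Sample Size}]\label{thm:size}\hfill
\begin{itemize}
\item[(i)] For all link-level lifetimes, Algorithm~\ref{alg} has size at most $(1+o(1))\,nk\sqrt{H/2\pi}$.
\item[(ii)] If $nk\sqrt H=o(\min\{n^2,T\})$, there are node-level lifetimes for which every $k$-accurate sampler has size at least $(1-o(1))\,nk\sqrt{H/2\pi}$.
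\end{itemize}
\end{theorem}

Some condition is needed in (ii), since there are at most $\min\{n^2,T\}$ links. The lower bound uses one fixed stream, which the sampler may know in advance. The leading term stops growing at $R=\ee$: for every fixed $R\ge\ee$, the factor is $\sqrt{T/(2\pi\ee\delta)}$.

\parab{The Overhead of a Node.} Fix a step $s$ and a node $v$ that has interacted by then. For $e\ni v$ and real $t\in[s,T]$, define the forecast share and the overhead by
\begin{equation}\label{eq:S}
p_{v,e}(t)=\frac{C_{e,s}\,\ee^{-\gamma_e(t-s)}}{F_{v,s}(t)},\qquad
S_v=\sum_{e\ni v}\max_{t\in[s,T]}p_{v,e}(t).
\end{equation}
Put $S_v=0$ for all other nodes. The algorithm stores at most about $k\sum_vS_v$ links in expectation. With a common lifetime, $S_v\le1$ and each forecast is described exactly by one number, which gives size at most $nk$. In general we have the following bound, where the constant $2\pi$ enters.

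\begin{lemma}\label{lem:overhead}
Uniformly over lifetimes, streams, steps and nodes, $S_v\le(1+o(1))\sqrt{H/2\pi}$.
\end{lemma}

\parab{The Extremal Stream.} In the matching example, a node contacts a sequence of neighbors with shorter and shorter lifetimes, and then falls silent. The contact times make the strength curves of all these links tangent to one power-law curve. The links then take turns being strongest, from newest to oldest.

\section{Memory Bounds for Arbitrary Algorithms}

We now allow any randomized single-pass algorithm, biased or not. Its \emph{memory} is the largest number of bits that it carries from one step to the next. A query refers to the step $t$ at which it is asked.

\begin{theorem}[\textbf{Node-Level Decay}]\label{thm:bits}
For each task below there are node-level lifetimes under which it needs the stated memory. Each estimate only has to be correct with probability $2/3$.
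\begin{itemize}
\item[(i)] Estimating $C_{e,t}$ within $\pm\epsilon D_{e,t}$ for a queried link, where $0<\epsilon\le1/10$, needs $\Omega(\min\{n\epsilon^{-1}\sqrt{T/\delta},n^2,T\})$ bits.
\item[(ii)] Estimating $D_{v,t}$ within a factor $2$ for a queried node needs $\Omega(\min\{n\sqrt{T/\delta},n^2,T\})$ bits. So does drawing a link at $v$ with probability proportional to its strength (or reporting that there is none), up to total variation distance $1/4$.
\item[(iii)] Estimating the temporally weighted triangle count within a factor $2$ needs $\Omega(\min\{\sqrt{T/\delta},n\})$ bits. This holds even if the stream consists of node-disjoint triangles, each arriving in three consecutive steps, and repetitions of one isolated link.
\end{itemize}
\end{theorem}

With a common lifetime, both tasks in (ii) need only $O(1)$ stored numbers per node, and the streams in (iii) need $O(1)$ numbers in total. For (i), Theorem~\ref{thm:unb} and Chebyshev's inequality show that $k=2/\epsilon$ suffices. Algorithm~\ref{alg} then stores $O(n(\epsilon^{-1}+\log^2T)\sqrt{T/\delta})$ numbers in expectation.

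\parab{Preserving the Whole Network.} Let $\bL_t$ be the Laplacian of the graph with weights $C_{e,t}$. A symmetric matrix $\hat\bL_t$ is an \emph{$\epsilon$-spectral approximation} if $(1-\epsilon)\bL_t\preceq\hat\bL_t\preceq(1+\epsilon)\bL_t$. It approximates the weight of every cut, and in particular every node strength. This stronger guarantee has the same square-root cost.

\begin{theorem}[\textbf{Spectral Approximation}]\label{thm:spec}
Let $0<\epsilon\le1/40$ and $M=\min\{n\epsilon^{-2}\sqrt{T/\delta},\,n^2,\,T\}$.
\begin{itemize}
\item[(i)] For all link-level lifetimes, $O(M\log^5(nT/\epsilon))$ bits suffice to output $\epsilon$-spectral approximations at all steps, with probability at least $1-1/T$.
\item[(ii)] For some link-level lifetimes, $\Omega(M)$ bits are necessary, even if each step only has to succeed with probability $2/3$.
\end{itemize}
\end{theorem}

Part (i) shows that the bound for node strengths in Theorem~\ref{thm:bits}(ii) is tight up to polylogarithmic factors.

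\parab{Scope.} All our guarantees are relative. The hard streams query nodes that have been idle for many lifetimes, whose strengths are exponentially small in $T/\delta$. Relative accuracy at such nodes matters whenever strengths are normalized, as in a random walk. We claim no lower bound for errors measured against the total strength of the network. We also make no claim that real networks approach the worst case.

\section{Related work}

Online-TNS~\cite{adr} is related to priority-based aggregation~\cite{pba} and sample-and-hold~\cite{gm,ev}. Time-decayed streams have been studied for sums~\cite{cs}, sampling~\cite{forward,hht}, coresets~\cite{bluz} and moments~\cite{moments}, with one decay function shared by all items. For tie-decay networks with a common rate, Ahmad, Porter and Beguerisse-D\'iaz~\cite{tie} show that PageRank does not change between interactions. Heterogeneous decay removes this invariance. Item-specific lifespans appear in~\cite{zhao} and in the expiration model of Blank et al.~\cite{expire}. There an item keeps its weight until it expires, and one sample costs a logarithmic number of stored items. We know of no earlier tight bound for item-specific exponential rates.

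The closest work is Cohen's multi-objective sampling~\cite{cohen}. The quantity $S_v$ is her overhead, with future times as the objectives, and inequality~\eqref{eq:incl} below is her Theorem~3.1. She bounds the overhead by a logarithm when all objectives are monotone in one ordering of the keys. Under heterogeneous decay the ordering keeps changing, so that bound does not apply. We determine the worst-case overhead, attain it online with repeated links, and give lower bounds that are not restricted to samplers.

The same sum is known as total sensitivity~\cite{ls} and as the Shtarkov sum, whose classical asymptotics also involve $\sqrt{2\pi}$~\cite{rissanen}. Those asymptotics concern many independent draws from a fixed model, whereas Lemma~\ref{lem:overhead} is uniform over all streams. Square-root savings from the convexity of a log-partition function appear in the cooling schedules of \v{S}tefankovi\v{c}, Vempala and Vigoda~\cite{svv}. The symmetrization in Lemma~\ref{lem:box} is in the spirit of Leinster and Meckes' comparison of diversities of different orders~\cite{lm}.

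Our upper bounds use merge-and-reduce~\cite{bs} and leverage-score sampling~\cite{ss,tropp}. The formula for the derivative of leverage scores is familiar from interior-point methods~\cite{lee}. Without decay, Andoni et al.~\cite{andoni} proved that $\Omega(n/\epsilon^2)$ bits are needed to approximate all cuts, for $\epsilon$ at least of order $n^{-1/2}$. Theorem~\ref{thm:spec} identifies the further cost of heterogeneous decay for spectral approximation.

\section{Conclusion}

Node-level and link-level decay leave the estimators of~\cite{adr} unbiased, but they change the memory needed for per-node accuracy. Below the cost of storing everything, the worst-case sample grows as the square root of the number of elapsed lifetimes, even when all lifetimes are within a fixed factor close to one. Our sampler attains the optimal constant in expected size. It remains open to attain it with a strictly fixed reservoir and fast updates, and to remove the logarithmic factors in Theorem~\ref{thm:spec}.

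\appendix
\section{Proofs of Theorems}\label{sec:proofs}

We take $T$ sufficiently large throughout.

\subsection{The Estimators}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Let $\mathcal C$ be the class of positive functions on $[0,T]$ whose logarithm is convex with slopes in $[-1/\delta,0]$. It contains each term of $F_{v,s}$ and is closed under sums and maxima.

Let $j=\lceil\sqrt{T/\delta}\log_2T\rceil$. To \emph{reduce} $f\in\mathcal C$, cut $[0,T]$ at the multiples of $T/j$, and wherever the slope of $\ln f$ first reaches or passes a multiple of $1/(j\delta)$. There are $O(j)$ pieces. Take a supporting line of $\ln f$ at an interior point of each piece. On its piece, the line is within $(T/j)\cdot1/(j\delta)\le(\log_2T)^{-2}$ of $\ln f$. The exponential of the maximum of these lines lies in $\mathcal C$, is at most $f$, and is at least $\ee^{-(\log_2T)^{-2}}f$.

Each new interaction at $v$ forms a block. Whenever two blocks cover equally many interactions, merge them by adding their functions and reducing the sum. There are $O(\log T)$ blocks, and each interaction undergoes at most $\log_2T$ reductions. Let $\tilde F_{v,s}$ be the sum of the block functions.
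\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unb}]
The thresholds $z_{e,s}$ are determined by the stream. Each counter therefore depends only on its own coins, which gives independence. Rounding preserves the conditional mean of a counter, so $\E[A_e]=\ee^{\gamma_et}C_{e,t}$ after step $t$.

Fix $e$ and $t$, and put $z=\ee^{\gamma_et}D_{e,t}/k$. For $s\le t$ we have $\tilde F_{v,s}(t)\le D_{v,t}$, and hence $z_{e,s}\le z$. The rounding errors are martingale differences, so $\var(A_e)$ is the sum of their second moments.

Follow $Z=\min\{A_e,z\}$, which starts at $0$. An arrival does not decrease $Z$. Just before and just after a rounding we have $A_e\le z$, so $Z=A_e$. Each rounding step therefore raises $\E[Z^2]$ by exactly the second moment of its error. After step $t$,
\[
\var(A_e)\le\E[Z^2]\le z\min\{\E[A_e],z\}.
\]
Multiply by $\ee^{-2\gamma_et}$. The motif claim follows from independence, because the links of one copy are distinct.
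\end{proof}

\subsection{The Upper Bound on Sample Size}

Let $\phi(y)=(2/\pi)^{1/4}\ee^{-y^2}$ and $c_w=(\int_{-w}^w\phi)^2$. Then $c_w\to\sqrt{2\pi}$ as $w\to\infty$, and
\begin{equation}\label{eq:conv}
\int_{\mathbb R}\phi(y-a)\phi(y-b)\,dy=\ee^{-(a-b)^2/2}.
\end{equation}

\begin{lemma}\label{lem:box}
Let $p_i(t)=a_i\ee^{-\gamma_it}/F(t)$ be finitely many positive functions with $\sum_ip_i(t)\le1$. Suppose that the rates $\gamma_i$ lie in an interval of length $X$, and that times $t_i$ lie in an interval of length $Y$. Then for every $w>0$,
\[
\sum_ip_i(t_i)\le(\sqrt{XY}+2w)/c_w .
\]
\end{lemma}

\begin{proof}
By enlarging the intervals and taking a limit, we may assume $X,Y>0$. Put $\sigma_i=p_i(t_i)$ and $S=\sum_i\sigma_i$. Symmetrizing and applying the AM--GM inequality gives
\[
S\ge\sum_{i,j}\sigma_jp_i(t_j)\ge\sum_{i,j}\sqrt{\sigma_i\sigma_j\,p_i(t_j)p_j(t_i)}
=\sum_{i,j}\sigma_i\sigma_j\,\ee^{(\gamma_i-\gamma_j)(t_i-t_j)/2}.
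\]
The points $y_i=\frac12(t_i\sqrt{X/Y}-\gamma_i\sqrt{Y/X})$ lie in an interval of length $\sqrt{XY}$. Since $(a-b)^2/4\ge-ab$, they satisfy $(y_i-y_j)^2\ge-(\gamma_i-\gamma_j)(t_i-t_j)$. By~\eqref{eq:conv},
\[
S\ge\sum_{i,j}\sigma_i\sigma_j\,\ee^{-(y_i-y_j)^2/2}
=\int_{\mathbb R}\Big(\sum_i\sigma_i\phi(y-y_i)\Big)^2dy
\ge\frac{c_wS^2}{\sqrt{XY}+2w}.
\]
The last step is the Cauchy--Schwarz inequality on the interval containing the $y_i$, extended by $w$ on each side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overhead}]
Write $F=F_{v,s}$ and $p_e=p_{v,e}$, and ignore links with $C_{e,s}=0$. The mean rate
\[
\bar\gamma(t)=\sum_e\gamma_ep_e(t)=-(\ln F)'(t)
\]
is continuous and nonincreasing, and $(\ln p_e)'=\bar\gamma-\gamma_e$. Put $\gamma_*=\bar\gamma(T)$. Links with $\gamma_e\ge\bar\gamma(s)$ have their largest share at time $s$. Links with $\gamma_e\le\gamma_*$ have it at time $T$. Together these contribute at most $2$ to $S_v$. Every other link has its largest share at a time $t_e$ with $\bar\gamma(t_e)=\gamma_e$.

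We have $F(s)\le T$. Some link has rate at most $\gamma_*$ and has interacted, so $F(T)\ge\ee^{-\gamma_*T}$. Therefore
\[
\Delta:=\int_s^T\bar\gamma(t)\,dt=\ln\frac{F(s)}{F(T)}\le\gamma_*T+\ln T.
\]
Put $x=1/(\delta\gamma_*)\in[1,R]$. Then $\Delta\ln x\le H+\ln T\ln R$.

Fix an integer $B\ge1$ and let $\theta=(\ln x)/B$. Split $(\gamma_*,1/\delta]$ into $B$ bands $(r_b,r_b\ee^\theta]$. The times at which $\bar\gamma$ lies in band $b$ form an interval. Let $Y_b$ be its length, so that $\sum_br_bY_b\le\Delta$. The band has width $X_b=r_b(\ee^\theta-1)\le r_b\theta\ee^\theta$. By the Cauchy--Schwarz inequality,
\[
\sum_b\sqrt{X_bY_b}\le\sqrt{B\theta\ee^\theta\Delta}\le\sqrt{R^{1/B}(H+\ln T\ln R)}.
\]
Applying Lemma~\ref{lem:box} to the remaining links of each band gives
\[
S_v\le2+\frac{\sqrt{R^{1/B}(H+\ln T\ln R)}+2wB}{c_w}.
\]
By the standing assumptions, $\ln T=o(H)$. Divide by $\sqrt H$, let $T\to\infty$, and then let $B,w\to\infty$.
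\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(i)]
After step $s$, every nonzero counter satisfies $A_e\ge z_{e,s}$. For a link that has interacted, Markov's inequality and Lemma~\ref{lem:forecast} give
\[
\Pr[e\in\hat K_s]\le\frac{\ee^{\gamma_es}C_{e,s}}{z_{e,s}}
\le k\,\ee^{1/\log_2T}\sum_{v\in e}\max_{t\in[s,T]}p_{v,e}(t).
\]
Sum over links, and use~\eqref{eq:S} and Lemma~\ref{lem:overhead}.
\end{proof}

\subsection{The Extremal Stream}

\parab{The Schedule.} Fix an integer $T_0$ with $\lfloor T/2\rfloor\le T_0\le T$. Put $\beta=T_0/(\delta\rho\lambda)$, so that $\beta=\Theta(T/\delta)\to\infty$. For $u\in[0,\lambda]$ define
\[
t(u)=T_0-\beta\delta(\rho-\ee^u),\qquad \tau(u)=t(u)-\beta\delta u\ee^u.
\]
The function $t$ increases to $t(\lambda)=T_0$, with $t'\ge\beta$. The function $\tau$ decreases to $\tau(\lambda)=0$, with $\tau'(u)=-\beta\delta u\ee^u$. Let $\psi(y)=\ee^y-1-y$. An interaction at time $\tau(u')$ with lifetime $\delta\ee^{u'}$ has, at time $t(u)$, the strength
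\begin{equation}\label{eq:kernel}
\exp\big(-\beta(\ee^{u-u'}-1+u')\big)=\ee^{-\beta u}\,\ee^{-\beta\psi(u-u')}.
\end{equation}

\parab{Integer Times.} Choose an integer $q\ge1$ and reals $u_0\in(0,\lambda)$ and $h>0$, such that $g:=q/(\beta\delta u_0)\le1$. Starting at $u_0$, divide $[u_0,\lambda]$ into cells of length $h+g$, discarding any remainder. On the initial closed part of length $g$ of each cell, $\tau$ changes by at least $q$. Pick a point there at which $\tau$ is a multiple of $q$. These points form a set $U$ with
\[
|U|=\lfloor(\lambda-u_0)/(h+g)\rfloor,
\]
whose consecutive gaps lie in $[h,h+2g]$. The times $\tau(u)$, $u\in U$, are distinct positive multiples of $q$.

Let $t_u=\lceil t(u)\rceil$ and $s=\lfloor t(u_0)\rfloor$. Since $t(u_0)-\tau(u_0)\ge\beta\delta u_0\ge q$,
\begin{equation}\label{eq:order}
\tau(u')+q-1\le s\le t_u\le T_0\qquad\text{for all }u,u'\in U.
\end{equation}
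Write $t_u=t(\hat u)$, where $u\le\hat u\le\min\{\lambda,u+1/\beta\}$. By~\eqref{eq:kernel}, the interaction indexed by $u'$ has strength $\mu_u\kappa(u,u')$ at step $t_u$, where
\[
\mu_u=\ee^{-\beta\hat u},\qquad\kappa(u,u')=\ee^{-\beta\psi(\hat u-u')}.
\]
By Stirling's formula,
\[
I:=\int_{\mathbb R}\ee^{-\beta\psi(y)}dy=\ee^\beta\beta^{-\beta}\Gamma(\beta)=(1+o(1))\sqrt{2\pi/\beta}\le3/\sqrt\beta.
\]

\begin{lemma}\label{lem:kappa}
For every $u\in U$:
\begin{itemize}
\item[(a)] $\kappa(u,u)\ge\ee^{-1/\beta}\ge0.9$;
\item[(b)] $\sum_{u'\in U'}\kappa(u,u')\le1+I/h'$ for every $U'\subseteq U$ whose points are at least $h'$ apart;
\item[(c)] if $h=7/\sqrt\beta$, then $\sum_{u'\ne u}\kappa(u,u')\le1/20$.
\end{itemize}
\end{lemma}

\begin{proof}
We use $y^2/3\le\psi(y)\le y^2$ for $|y|\le1$, and $\lambda\le1$. Part (a) is immediate. For (b), the function $\ee^{-\beta\psi}$ is unimodal with maximum $1$. A superlevel set of length $l$ contains at most $1+l/h'$ of the points $\hat u-u'$. Integrate over the levels in $(0,1)$. For (c), the $j$th point on either side of $u$ is at distance at least $jh-1/\beta\ge jh/2$ from $\hat u$. The sum is thus at most $2\sum_{j\ge1}\ee^{-49j^2/12}<1/20$.
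\end{proof}

\parab{The Network.} Assume $T_0+q\le T$. Take $q$ \emph{leaves} $a=0,\dots,q-1$ of lifetime $\delta$, and one \emph{hub} of lifetime $\delta\ee^u\le R\delta$ for each $u\in U$. The link $(a,u)$ is either absent or interacts exactly once, at step $\tau(u)+a$. These steps are distinct. At every unused step, one \emph{filler} link between two further nodes interacts. All other nodes have lifetime $\delta$.

By~\eqref{eq:order}, only the filler interacts after step $s$. At step $t_u+a$, which lies in $[s,T]$, each present link $(a,u')$ has strength $\mu_u\kappa(u,u')$.

\begin{proof}[Proof of Theorem~\ref{thm:size}(ii)]
Let $\xi=nk\sqrt H/\min\{n^2,T\}$, which tends to $0$. In particular $n\to\infty$ and $n=o(T)$. Choose
\[
T_0=T-n,\qquad h=\frac{\sqrt\xi}{k\sqrt\beta},\qquad u_0=\xi^{1/4},\qquad q=n-2-\lceil\lambda/h\rceil.
\]
Then $\lambda^2\beta=HT_0/T\sim H$ and $\lambda/h\le n\sqrt\xi$. Hence $q\sim n$, and the network fits on $n$ nodes. Moreover,
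\[
\frac gh=\frac{qk\sqrt\beta}{\beta\delta\,\xi^{3/4}}=O(\xi^{1/4}).
\]
Thus $g\le1$ and $|U|\sim\lambda/h$.

Let all leaf--hub links be present. Fix $e=(a,u)$ and $t=t_u+a$. By Lemma~\ref{lem:kappa}(a,b),
\[
\frac{C_{e,t}}{D_{e,t}}\ge p:=\frac{\ee^{-1/\beta}}{1+I/h}\sim h\sqrt{\frac\beta{2\pi}},
\]
and $kp\to0$. The estimate vanishes outside the reservoir, so the Cauchy--Schwarz inequality and $k$-accuracy give
\begin{equation}\label{eq:incl}
\Pr[e\in\hat K_t]\ge\frac{C_{e,t}^2}{\E[\hat C_{e,t}^2]}\ge\frac{kp}{1+kp}.
\end{equation}
The link $e$ does not interact after step $s$, so $e\in\hat K_t$ implies $e\in\hat K_s$. Summing over links,
\[
\E|\hat K_s|\ge q\,|U|\,\frac{kp}{1+kp}\sim nk\lambda\sqrt{\frac\beta{2\pi}}\sim nk\sqrt{\frac H{2\pi}}.\qedhere
\]
\end{proof}

\subsection{Arbitrary Algorithms}

We use the standard indexing bound (see~\cite{knr}) in the following form. Let $x$ be uniform in $\{0,1\}^m$. Suppose that, from a message of $b$ bits and shared randomness independent of $x$, a uniformly chosen coordinate of $x$ can be guessed with probability at least $0.6$. Then $b=\Omega(m)$. Indeed, the coordinates are independent, so $b$ is at least the sum of the information that the message carries about each of them. Fano's inequality and concavity of entropy make this sum $\Omega(m)$.

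Below, $x$ specifies which links or triangles are present, and the message is the memory after step $s$. The rest of the stream is filler, so the decoder can continue the run and ask a query at any later step. It also knows the numbers $\mu_u$. We always take $T_0=\lfloor T/2\rfloor$ and $u_0=\lambda/2$. Then $g=\Theta(q/T)$, and
\begin{equation}\label{eq:count}
|U|\ge\max\Big\{1,\frac{\lambda}{4(h+g)}\Big\}\qquad\text{whenever }h,g\le\lambda/4.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
For (i) and (ii), take $q=\min\{\lfloor n/3\rfloor,\lfloor\beta\delta\lambda^2/8\rfloor\}$, so that $g\le\lambda/4$ and $q\le T_0$. Use only $\min\{|U|,\lfloor n/3\rfloor\}$ hubs, and let each leaf--hub link encode one bit. For $h\le\lambda/4$, the number of bits is $\Omega(\min\{n/h,n^2,T\})$. This follows from~\eqref{eq:count} if $q=\lfloor n/3\rfloor$, and from $q=\Omega(T)$ otherwise. We decode the bit of $e=(a,u)$ at step $t=t_u+a$.

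(i) Take $h=12\epsilon/\sqrt\beta$. By Lemma~\ref{lem:kappa}(b), the permitted error is at most $\epsilon(1+I/h)\mu_u\le0.35\mu_u$. The strength $C_{e,t}$ is either $0$ or at least $0.9\mu_u$, so a correct answer reveals the bit.

(ii) Take $h=7/\sqrt\beta$. By Lemma~\ref{lem:kappa}(a,c), $D_{a,t}\ge0.9\mu_u$ if $e$ is present, and $D_{a,t}\le0.05\mu_u$ otherwise. An estimate within a factor $2$ separates these cases. An exact draw at $a$ returns $e$ with probability at least $18/19$ in the first case and $0$ in the second. An approximate draw therefore reveals the bit with probability at least $18/19-1/4>2/3$.

(iii) Take $q=3$ and $h=7/\sqrt\beta$. Use $\min\{|U|,\lfloor(n-2)/3\rfloor\}=\Omega(\min\{\sqrt{T/\delta},n\})$ points of $U$. In place of leaves and hubs, give each point $u'$ three new nodes of lifetime $\delta\ee^{u'}$. If $x_{u'}=1$, their three links interact at steps $\tau(u')$, $\tau(u')+1$ and $\tau(u')+2$. The weighted triangle count at step $t_u$ is
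\[
\mu_u^3\sum_{u'}x_{u'}\,\kappa(u,u')^3\exp\big(3/(\delta\ee^{u'})\big).
\]
This is at least $0.7\mu_u^3$ if $x_u=1$. Otherwise it is at most $(\ee/20)^3\mu_u^3<0.003\mu_u^3$. An estimate within a factor $2$ again reveals the bit.
\end{proof}

\subsection{Spectral Approximation}

Consider a nonempty multigraph on $n$ nodes. Its $i$th edge has signed incidence vector $b_i$ and weight $w_i(t)=a_i\ee^{-\gamma_it}$, where $a_i>0$ and $0\le\gamma_i\le1/\delta$. Let $\bL(t)=\sum_iw_i(t)b_ib_i^\top$, and let $\ell_i(t)=w_i(t)\,b_i^\top\bL(t)^+b_i$ be the leverage score of edge $i$.

\begin{lemma}\label{lem:lev}
$\sum_i\max_{t\in[0,T]}\ell_i(t)\le(n-1)\big(1+\tfrac12\sqrt{T/\delta}\big)$.
\end{lemma}

\begin{proof}
The range of $\bL(t)$ does not depend on $t$. Let $r\le n-1$ be its dimension. The matrix with entries $P_{ij}=\sqrt{w_iw_j}\,b_i^\top\bL^+b_j$ is an orthogonal projection of rank $r$. Put $Q_{ij}=P_{ij}^2$, $\Lambda=\operatorname{diag}(\ell)$ and $G=\Lambda-Q$. Then $\sum_jQ_{ij}=\ell_i>0$ and $\sum_i\ell_i=r$. Differentiating the inverse of $\bL$ on its range gives
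\[
\ell_i'=-\gamma_i\ell_i+\sum_jQ_{ij}\gamma_j,\qquad\text{that is,}\qquad\ell'=-G\gamma.
\]
We have $y^\top Gy=\frac12\sum_{i,j}Q_{ij}(y_i-y_j)^2\ge0$, and $Q\succeq0$ by the Schur product theorem. Thus $0\preceq G\preceq\Lambda$. The eigenvalues of $\Lambda^{-1/2}G\Lambda^{-1/2}$ lie in $[0,1]$, so $G\Lambda^{-1}G\preceq G$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_i|\ell_i'|\Big)^2\le r\,\gamma^\top G\Lambda^{-1}G\gamma\le r\,\gamma^\top G\gamma=-r\,(\gamma^\top\ell)'.
\]
Since $0\le\gamma^\top\ell\le r/\delta$, the right side integrates to at most $r^2/\delta$. Hence $\int_0^T\sum_i|\ell_i'|\,dt\le r\sqrt{T/\delta}$. Finally, sum the inequality $2\max_t\ell_i(t)\le\ell_i(0)+\ell_i(T)+\int_0^T|\ell_i'|\,dt$ over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}(i)]
If $M=T$, store the stream. If $M=n^2$, store for each link its last interaction time and its strength at that time, rounded to a multiple of $\epsilon/T$. That strength lies in $[1,T]$ and the accumulated error is at most $\epsilon$. Every link strength then has relative error at most $\epsilon$, which suffices.

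In the remaining case we use the following standard consequence of the matrix Chernoff bound~\cite{ss,tropp}. Keep the edges of a weighted multigraph independently with probabilities $\pi_i\ge\min\{1,\nu\ell_i\}$, and divide each kept weight by $\pi_i$. For $0<\eta<1$, the result is an $\eta$-spectral approximation except with probability $2n\ee^{-\nu\eta^2/3}$. We take $\eta=\epsilon/(2\log_2T)$ and $\nu=15\eta^{-2}\ln(nT)$.

Treat each interaction as a separate edge, with its exponential weight extended to all of $[0,T]$. Each new interaction forms a block. Whenever two blocks cover equally many steps, take the union of their stored edges and sample it. For this sampling, let $\pi_i$ be the smallest power of two that is at least
\[
\min\Big\{1,\ \frac1T+\nu\max_{t\in\{1,\dots,T\}}\ell_i(t)\Big\},
\]
where the leverage scores are computed in the union. By Lemma~\ref{lem:lev}, the expected number of kept edges is at most $m_0=2+2\nu n(1+\frac12\sqrt{T/\delta})$. Abort if more than $2m_0$ are kept. By the scalar Chernoff bound, this has probability at most $\ee^{-m_0/3}\le(nT)^{-5}$.

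Take a union bound over at most $T$ merges and $T$ query times. With probability at least $1-1/T$, no merge aborts and every merge is an $\eta$-spectral approximation at every step. Each interaction passes through at most $\log_2T$ merges, so the union of the current blocks is an $\epsilon$-spectral approximation.

There are $O(\log T)$ blocks. A stored edge is described by its link, its timestamp and the exponent of its power-of-two multiplier, which take $O(\log(nT))$ bits. The total is $O(n\epsilon^{-2}\sqrt{T/\delta}\log^5(nT))$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}(ii)]
Let $N=\lfloor n/3\rfloor\ge2$. Use the schedule with $q=1$, $T_0=\lfloor T/2\rfloor$, $u_0=\lambda/2$ and
\[
h=\max\Big\{g,\ \frac\lambda{N^2},\ \frac{c\,\epsilon^2}{N\sqrt\beta}\Big\},
\]
where $c$ is a large absolute constant fixed below. Then $g\le h\le\lambda/4$. By~\eqref{eq:count}, $|U|\ge\lambda/(8h)=\Omega(M)$. Also $|U|\le N^2$.

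Take $N$ left nodes and $N$ right nodes, each numbered from $0$. Number the points of $U$ from $0$ in increasing order. To the point $u$ with index $aN+b$, where $0\le a,b<N$, assign the link from left node $b$ to right node $(a+b)\bmod N$. These links are distinct. Give this link lifetime $\delta\ee^u$, and let it interact at step $\tau(u)$ if $x_u=1$. The filler occupies all other steps.

Two links at the same node have indices at least $N-1\ge N/2$ apart. Put $W=1/(h\sqrt\beta)$. By Lemma~\ref{lem:kappa}(b), each of the $2N$ nodes has strength at most $\mu_u(1+6W/N)$ at step $t_u$. Let $\mathbf E_u$ be the principal submatrix of $(\hat\bL_{t_u}-\bL_{t_u})/\mu_u$ on these nodes. The norm of a Laplacian is at most twice its largest degree. Hence, whenever the algorithm succeeds at step $t_u$,
\begin{equation}\label{eq:err}
\|\mathbf E_u\|_2\le2\epsilon(1+6W/N).
\end{equation}

\emph{Case $W\le N$.} Every entry of $\mathbf E_u$ is at most $14\epsilon\le0.35$ in absolute value. By Lemma~\ref{lem:kappa}(a), the entry of $\hat\bL_{t_u}$ for the link of $u$ reveals $x_u$.

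\emph{Case $W>N$.} Split $U$ into consecutive groups of $\lfloor W\rfloor$ points, and ignore an incomplete last group. Since $|U|\ge\lambda W\sqrt\beta/8$, at least half of the points remain. Let $u$ be the first point of a group. Consecutive gaps are at most $3h$, so every $u'$ in the group has $|\hat u-u'|\le3/\sqrt\beta$. Thus $\kappa(u,u')\ge\ee^{-9}$.

Guess that the link of $u'$ is present if its entry in $\hat\bL_{t_u}/\mu_u$ is below $-\ee^{-9}/2$. Each wrong guess contributes at least $\ee^{-18}/4$ to $\|\mathbf E_u\|_F^2$. On the other hand, \eqref{eq:err} and $W\le N/(c\epsilon^2)$ give
\[
\|\mathbf E_u\|_F^2\le2N\,(14\epsilon W/N)^2\le392\,W/c .
\]
For $c$ large enough, at most a tenth of the group is guessed wrongly. A uniformly chosen remaining bit is then guessed correctly with probability at least $\frac23\cdot\frac9{10}=0.6$.

In both cases, the indexing bound shows that the memory is $\Omega(|U|)=\Omega(M)$.
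\end{proof}

\end{document}
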